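\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Size-dependent coupling gain for synchronization of nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global synchronization of $p$ identical systems over fixed directed
networks is studied. An LQR gain is known to synchronize stabilizable
linear systems once the nonzero eigenvalues of the coupling matrix are
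far enough from the imaginary axis, and the required distance does not
depend on $p$. This is shown to fail for a wide class of nonlinear
systems. Suppose that some network of the closed-loop time-invariant
systems, connected or not, has a nondegenerate equilibrium with unequal
outputs. Then for every large $\delta$ there is a strongly connected
network of $O(\delta)$ systems that does not synchronize, although all
its nonzero eigenvalues equal $-\delta$. For globally Lipschitz systems
satisfying a Riccati-type inequality, a distance proportional to $p$ is
sufficient. When both assumptions hold, the required distance is thus of
exact order $p$. The same order can be forced on any non-Hurwitz
stabilizable linear system, under its LQR gain, by a smooth perturbation
with arbitrarily small Lipschitz constant.
\end{abstract}

\section{Introduction}
Much of the theory of synchronization rests on a separation: the
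individual system determines a threshold, the network determines an
eigenvalue, and one compares the two. The separation is what allows a
coupling law to be designed without knowing who is connected to whom, or
how many systems take part. The eigenvalue in question is the nonzero
eigenvalue of the coupling matrix nearest to the imaginary axis. We call
its distance to the axis the {\em gap}.

Three cases are well understood. For local stability of the synchronous
motion the separation is the master stability function \cite{pecora98},
by which the best networks are those whose nonzero eigenvalues are all
equal \cite{nishikawa06}. For global synchronization of nonlinear
systems over undirected networks it holds under a Lyapunov condition
\cite{wu95}. For linear systems over directed networks it is due to Tuna
\cite{tuna08}, who showed that under stabilizability alone an LQR gain,
scaled by the gap, synchronizes any number of systems; see also
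\cite{tuna08b}.

The remaining case is global synchronization of nonlinear systems over
directed networks. Under a Lyapunov condition, Wu \cite{wu05} proved that
each connected network synchronizes if the coupling is strong enough. The
available thresholds, however, are expressed through other graph
quantities than the gap \cite{wu05,belykh06,yu10}. Whether eigenvalues
are a reliable guide for non-normal networks has been debated by means of
pseudospectra and simulations \cite{muolo20,fish22,sorrentino22}. As far
as we know, it has not been settled whether a given nonlinear system,
such as Chua's circuit, synchronizes on all directed networks of large
enough gap.

In this note we answer the question in the negative and find the exact
order of the loss. If a single network of the systems has a nondegenerate
equilibrium with unequal outputs, then the gap needed to synchronize all
networks of $p$ systems is at least proportional to $p$. The control law
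is part of the system here and may be nonlinear and dynamic, provided it
is time-invariant. The networks that fail are optimal in the sense of
\cite{nishikawa06}. For globally Lipschitz systems that satisfy a
nonlinear form of the Riccati condition of \cite{tuna08}, a gap
proportional to $p$ is also sufficient. We further show that the
size-independence in \cite{tuna08} is destroyed by arbitrarily small
perturbations, and that among unstable scalar systems it characterizes
the affine ones.

The lower bound is the main contribution. It comes from a construction
that reproduces a solution of a small network, exactly, on a larger
network with an entirely different spectrum. Of the earlier work on
nonnegative matrices, two results are closest. The submatrix theorem of
Boyle and Handelman \cite{boyle91} embeds a nonnegative matrix in a larger
one with prescribed nonzero spectrum. Mehta and Schulman \cite{mehta19}
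construct doubly stochastic matrices with all nontrivial eigenvalues zero
and edge expansion at most $p^{-1/2}$. We need in addition to prescribe
the signal received by every node, with a number of nodes linear in the
gap. We borrow the description of graphs by polynomial matrices
\cite{kim00}, the use of fractional powers of power series
\cite{laffey16}, and the device of giving a Markov chain a clock and a
record of its starting point \cite{apers21}. The upper bound is much
easier. It combines a standard small-gain argument with a mixing estimate
of the kind proved by Jerison \cite{jerison13}.

After fixing notation we state the problem in Section~\ref{sec:problem}.
Section~\ref{sec:lift} contains the construction and
Section~\ref{sec:main} the main theorem. In Section~\ref{sec:weak} we
examine how little nonlinearity is needed.

\section{Notation and definitions}
We write $|\cdot|$ for the 2-norm and $\one$ for a column of ones.
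Probability vectors are rows, and $e_a$ is the $a$th unit row. The
coefficient of $s^k$ in a power series $H$ is $H[k]$, and $H\succeq0$
means that all coefficients are nonnegative.

A {\em coupling matrix} $\Gamma=[\gamma_{ij}]\in\Real^{p\times p}$ has
zero row sums and nonnegative off-diagonal entries, called {\em weights}.
Its graph has an arc from $i$ to $j$ when $\gamma_{ij}>0$. It is {\em
connected} if some node can be reached from all others, and {\em
complete} if all weights are positive. For connected $\Gamma$ the
eigenvalue $0$ is simple and the others have negative real parts
\cite{tuna08}. For such $\Gamma$ with $p\ge2$ we put
\[
\gap(\Gamma):=\min\{-\re\lambda:\ \lambda\ne0\text{ is an eigenvalue of }\Gamma\}.
\]
We call $\Gamma$ {\em $\delta$-optimal} if its graph is strongly
connected and all its nonzero eigenvalues equal $-\delta$.

For $v\in\Complex^p$ let $\diam(v):=\max_{i,j}|v_i-v_j|$. This is a norm
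on $\Complex^p/\spn\{\one\}$. Let $\tau(t)$ be the induced norm of
$e^{\Gamma t}$ on that space. For connected $\Gamma$ we have
\begin{equation}\label{eqn:mix}
\tau(t)\le1,\qquad \lim_{t\to\infty}\tau(t)=0,\qquad
\int_0^\infty\tau(t)\,dt\le\frac{4(p-1)}{\gap(\Gamma)}\,.
\end{equation}
A proof is given in the Appendix.

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}
We study arrays
\begin{equation}\label{eqn:array}
\dot x_i=F(x_i,z_i),\qquad y_i=h(x_i),\qquad
z_i=\sum_{j=1}^p\gamma_{ij}(y_j-y_i),\qquad i=1,\ldots,p,
\end{equation}
where $x_i\in\Real^n$, $y_i\in\Real^q$, and $F$, $h$ are locally
Lipschitz. The map $F$ describes the closed loop, so controller states,
if any, belong to $x_i$. The array {\em synchronizes} if every solution
exists for all $t\ge0$ and satisfies $y_i(t)-y_j(t)\to0$ for all $i,j$.
The {\em threshold} of the system $(F,h)$ is
\[
\delta^*(p):=\sup\gap(\Gamma),
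\]
where the supremum is over connected $\Gamma$ with $2,\ldots,p$ nodes for
which \eqref{eqn:array} does not synchronize. It is $0$ if there are none.

In \cite{tuna08} one has $h(x)=x$ and $F(x,z)=Ax+BB^TPz$, where $(A,B)$ is
stabilizable and $P=P^T>0$ solves
\begin{equation}\label{eqn:riccati}
A^TP+PA+I-PBB^TP=0 .
\end{equation}
The main theorem there gives $\delta^*(p)\le1$ for all $p$.

An {\em equilibrium} is a pair $(\mathbf x,\Gamma)$, with $\mathbf
x=(x_1,\ldots,x_p)$, at which $\Phi(\mathbf
x,\Gamma):=(F(x_i,z_i))_{i=1}^p$ vanishes. Here $p\ge1$ is arbitrary and
$\Gamma$ need not be connected. Suppose that $h$ and $F$ are $C^1$ near
each $x_i$ and $(x_i,z_i)$. We then call the equilibrium {\em
nondegenerate} if $\partial\Phi/\partial\mathbf x$ is invertible. We call
it {\em regular} if the derivative of $\Phi$ with respect to $\mathbf x$
and the positive weights, taken together, is onto.

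\subsection{Assumptions made}
We use the following assumptions separately, the first for the lower bound
and the second for the upper bound.

\medskip
{\bf (A1)} There is a nondegenerate equilibrium whose outputs $y_i$ are
not all equal.

\medskip
{\bf (A2)} We have $h(x)=x$ and $F(x,z)=f(x)+BB^TPz$, where $f$ is
globally Lipschitz, $P=P^T>0$, and for some $\alpha>0$
\[
(x-x')^TP\,(f(x)-f(x'))\le-\alpha|x-x'|^2\quad\text{whenever }B^TP(x-x')=0 .
\]

Taking $p=2$ and $\Gamma=0$ shows that (A1) holds if the isolated system
$\dot x=F(x,0)$ has two nondegenerate equilibria with different outputs.
For $f(x)=Ax$, equation \eqref{eqn:riccati} implies (A2) with
$\alpha=1/2$.

\subsection{Objectives}
We say that a system has {\em property} (S) if there is $C>0$ such that,
for every $\delta\ge C$, array \eqref{eqn:array} fails to synchronize for
some $\delta$-optimal $\Gamma$ with at most $C\delta$ nodes. Property (S)
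implies $\delta^*(p)\ge p/C$ for $p\ge C^2$. Our objectives are these.

\medskip
{\bf (O1)} Establish (S) under (A1).

{\bf (O2)} Bound $\delta^*(p)$ by a multiple of $p$ under (A2).

\section{Lifting a network}\label{sec:lift}
Fix a complete $\Gamma_0\in\Real^{r\times r}$ with $r\ge2$, whose nodes we
call {\em sites}, and a subspace $\Y\subset\Real^r$ that contains $\one$.
A {\em lift} of $(\Gamma_0,\Y)$ is a coupling matrix
$\Gamma\in\Real^{p\times p}$ together with an onto map
$\phi:\{1,\ldots,p\}\to\{1,\ldots,r\}$ such that
\begin{equation}\label{eqn:lift}
\Gamma(v\circ\phi)=(\Gamma_0v)\circ\phi\qquad\text{for all }v\in\Y,
\end{equation}
where $(v\circ\phi)_i:=v_{\phi(i)}$.

Lifts carry solutions. Let $(x_a(t))_{a=1}^r$ solve \eqref{eqn:array} on
$\Gamma_0$, and suppose that at each time every output coordinate, viewed
as a vector indexed by the sites, lies in $\Y$. Give node $i$ the state
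$x_{\phi(i)}(t)$. By \eqref{eqn:lift} it receives the signal
$z_{\phi(i)}(t)$, so we obtain a solution on $\Gamma$.

For $\Y=\Real^r$ this is the usual relation between a network and its
quotient \cite{golubitsky06}, and $\Gamma$ inherits every eigenvalue of
$\Gamma_0$. A smaller $\Y$ leaves more freedom. Call $\Y$ {\em free} if
\[
\Gamma_0^kv\in\Y\ \text{ for all }k\ge0\quad\Longrightarrow\quad v\in\spn\{\one\}.
\]
If $\Y$ is not free, it contains a $\Gamma_0$-invariant subspace larger
than $\spn\{\one\}$. Since $0$ is a simple eigenvalue, there are then
$\lambda$ and $v$ with
\begin{equation}\label{eqn:notfree}
\Gamma_0v=\lambda v,\qquad \re\lambda<0,\qquad
0\ne v\in\Y_\Complex ,
\end{equation}
where $\Y_\Complex$ is the complex span of $\Y$. We will show that this is
the only obstacle to moving the spectrum.

In the next two lemmas $\Y$ is free, $\delta$ is large, and constants do
not depend on $\delta$. Let $\gamma$ be the least weight of $\Gamma_0$,
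let $-\beta$ be its $(1,1)$ entry, and let $\pi$ be the probability vector
with $\pi\Gamma_0=0$. Put
\[
M_0:=I+\Gamma_0/\delta,\qquad \rho:=1-\beta/\delta,\qquad
\kappa:=\gamma/(\gamma+\beta)\le1/2 .
\]
For large $\delta$ the matrix $M_0$ is stochastic, all its entries are at
least $\gamma/\delta$, and $\rho\ge1/2$. The numbers $m_k=(M_0^k)_{11}$
satisfy $m_{k+1}\ge\rho m_k+(\gamma/\delta)(1-m_k)$. The right side is
nondecreasing in $m_k$ and equals $\kappa$ at $m_k=\kappa$. Therefore
\begin{equation}\label{eqn:kappa}
(M_0^k)_{11}\ge\kappa\quad\text{for all }k\ge0,\qquad\text{and in the limit}\quad\pi_1\ge\kappa .
\end{equation}
Call a stochastic matrix $S$ {\em admissible} if $Sv=M_0v$ for all
$v\in\Y$. The first lemma says that admissible steps can erase the
starting site exactly.

\begin{lemma}\label{lem:merge}
There is a constant $C_1$ such that for each large $\delta$ there are an
integer $N\in[\delta,C_1\delta]$ and admissible matrices $S^a_k$ with
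\[
e_aS^a_1S^a_2\cdots S^a_N=\pi,\qquad a=1,\ldots,r .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\Y^\perp$. If $d=w\Pi$ is a
row with $|d|\le\gamma$, then $M_0+\one d/\delta$ is admissible. It maps a
probability vector $\nu$ to $\nu M_0+d/\delta$.

Let $N_1=\lceil\delta\rceil$. As $\delta\to\infty$,
\[
W_\delta:=\frac1\delta\sum_{k=0}^{N_1-1}(M_0^k)^T\Pi M_0^k\ \longrightarrow\
W:=\int_0^1e^{\Gamma_0^Tt}\,\Pi\, e^{\Gamma_0t}\,dt .
\]
These symmetric matrices annihilate $\one$. If $Wv=0$ then
$e^{\Gamma_0t}v\in\Y$ for $t\in[0,1]$, so $v\in\spn\{\one\}$ by freeness.
Hence for large $\delta$ the restriction of $W_\delta$ to $\one^\perp$ has
an inverse bounded by a constant.

Starting from $e_a$, apply $M_0$ for $N_0=\lceil t_0\delta\rceil$ steps,
with $t_0$ to be chosen. The result is $\pi+\eta$, where $\eta\one=0$.
Since all entries of $M_0$ are at least $\gamma/\delta$, we have
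$\|\eta\|_1\le2(1-\gamma/\delta)^{N_0}\le2e^{-\gamma t_0}$. Let $w$ solve
$wW_\delta=-\eta M_0^{N_1}$ with $w\one=0$, and set
$d_k=w(M_0^{N_1-k})^T\Pi$ for $k=1,\ldots,N_1$. Then $|d_k|$ is at most
$e^{-\gamma t_0}$ times a constant independent of $t_0$. Fix $t_0$ so that
$|d_k|\le\gamma$. Applying the matrices $M_0+\one d_k/\delta$ in turn
takes $\pi+\eta$ to
\[
\pi+\eta M_0^{N_1}+\frac1\delta\sum_{k=1}^{N_1}d_kM_0^{N_1-k}
=\pi+\eta M_0^{N_1}+wW_\delta=\pi .
\]
Take $N=N_0+N_1$.
\end{proof}

A Markov chain that simply repeats these $N$ steps is periodic, and its
clock creates new slow eigenvalues. The second lemma provides a random
schedule that creates none.

\begin{lemma}\label{lem:poly}
There are constants $J\in\mathbb N$, $C_2$ and
$\varepsilon_0,\ldots,\varepsilon_J\in(0,\kappa]$, with
$\varepsilon_{j-1}/\varepsilon_j=\kappa/2$ for $j\ge1$, such that the
following holds for each large $\delta$. There are polynomials
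$Q,R_j,Y_j\succeq0$, $j=0,\ldots,J$, of degree at most $C_2N$, for which
\begin{enumerate}
\item[(i)] $R_0=\rho s$, and $R_j(0)=0$, $\deg R_j\le N$,
$R_j(1)\le\kappa/2$ for $j\ge1$;
\item[(ii)] $s^{N+1}$ divides $Q$, and $s^{3N+1}$ divides every $Y_j$;
\item[(iii)] $Q(1)+\varepsilon_J=1$ and
$R_j(1)+\varepsilon_{j-1}/\varepsilon_j+Y_j(1)/\varepsilon_j=1$, where
$\varepsilon_{-1}:=0$;
\item[(iv)] $\displaystyle(1-Q)\prod_{j=0}^J(1-R_j)-\sum_{j=0}^JY_j\prod_{i<j}(1-R_i)=1-s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let
\[
G(s):=\frac{1-s}{1-\rho s}=1-\frac{(1-\rho)s}{1-\rho s}\,.
\]
For $0\le\theta\le1$ the series $1-(1-u)^\theta$ has nonnegative
coefficients, so $1-G^\theta\succeq0$. Let $R_1=\cdots=R_J=R$ be the
Taylor polynomial of order $N$ of $1-G^{1/J}$. At $s_0=1-1/(2N)$ we have
$s_0^N\ge1/2$ and $G(s_0)\ge1/(1+2\beta C_1)$. Thus
\[
R(1)\le2R(s_0)\le2\left(1-(1+2\beta C_1)^{-1/J}\right).
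\]
Fix $J$ so that the right side is at most $\kappa/2$. This gives (i). Put
$\varepsilon_j=(\kappa/2)^{J-j}\kappa e^{-6\beta C_1}$. Since $\rho\ge
e^{-2\beta/\delta}$, every $\varepsilon_j$ is smaller than $\rho^{3N}$.

Starting from $Q_{-1}=s$, we construct polynomials $Q_j\succeq0$ such that
\begin{equation}\label{eqn:ind}
Q_j(1)=1-\varepsilon_j,\qquad
1-Q_j\equiv\frac{1-s}{\prod_{i\le j}(1-R_i)}\pmod{s^{3N+1}} .
\end{equation}
Given $Q_{j-1}$, define the series $H$ by $1-H=(1-Q_{j-1})/(1-R_j)$. It
converges at $s=1$ because $R_j(1)<1$. Modulo $s^{N+1}$ we have $1-H\equiv
G^{1-j/J}$, so $H[k]\ge0$ for $k\le N$. The identity $H=Q_{j-1}-R_j+R_jH$
and $\deg R_j\le N$ then give $H\succeq0$ by induction on $k$. Next,
\[
H(1)=1-\frac{\varepsilon_{j-1}}{1-R_j(1)}\ge1-\frac{\varepsilon_j}2\,.
\]
On the other hand, $1-\sum_{k\le3N}H[k]$ is the coefficient of $s^{3N}$ in
$(1-H)/(1-s)$, hence in $\prod_{i\le j}(1-R_i)^{-1}$. It is therefore at
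least $\rho^{3N}>\varepsilon_j$. It follows that there is a least $m$ with
$\sum_{k\le m}H[k]\ge1-\varepsilon_j$, and that $m>3N$. Let $Q_j$ consist
of the terms of $H$ of degree at most $m$, with the last coefficient
lowered so that $Q_j(1)=1-\varepsilon_j$. Then \eqref{eqn:ind} holds.

Define
\begin{equation}\label{eqn:Y}
Y_j:=(1-R_j)(1-Q_j)-(1-Q_{j-1}).
\end{equation}
Since $Y_j=(1-R_j)(H-Q_j)$, we have $Y_j[k]=0$ for $k<m$ and $Y_j[m]\ge0$.
Since also $Y_j=Q_{j-1}+R_jQ_j-R_j-Q_j$, we have $Y_j[k]\ge0$ for $k>m$.
So $Y_j\succeq0$.

Let $Q=Q_J$. Modulo $s^{N+1}$ we have $1-Q\equiv G^0=1$, which completes
(ii). Setting $s=1$ in \eqref{eqn:Y} gives (iii). Multiplying
\eqref{eqn:Y} by $\prod_{i<j}(1-R_i)$ and summing over $j$ gives (iv).

It remains to bound the degrees. For $j=0$ the coefficients of $H$ beyond
degree $k$ sum to $\rho^k$, so $m\le1+(\delta/\beta)\ln(1/\varepsilon_0)$.
For $j\ge1$ fix an integer $L$ with $2^{-L}\le\varepsilon_0/2$. The series
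$H$ is dominated coefficientwise by $Q_{j-1}\sum_{i\ge0}R^i$. Its
coefficients beyond degree $\deg Q_{j-1}+LN$ thus sum to at most
$\sum_{i>L}2^{-i}\le\varepsilon_j/2$. Hence $m\le\deg Q_{j-1}+LN$. As $J$
and $L$ are constants and $\delta\le N$, all degrees are $O(N)$.
\end{proof}

We can now assemble the network.

\begin{theorem}\label{thm:lift}
Let $\Gamma_0$ be complete and $\one\in\Y$. If $\Y$ is free, there is $C$
such that for every $\delta\ge C$ the pair $(\Gamma_0,\Y)$ has a
$\delta$-optimal lift with at most $C\delta$ nodes. If $\Y$ is not free,
some nonzero eigenvalue of $\Gamma_0$ is an eigenvalue of every lift.
\end{theorem}

\begin{proof}
The second claim follows from \eqref{eqn:lift} and \eqref{eqn:notfree},
because $v\circ\phi\ne0$. For the first, take $\delta$ so large that the
lemmas apply and $N\ge J$. We describe a stochastic matrix $M$ through the
moves of a random walker, and we place each node at a site, which defines
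$\phi$. Certain nodes are called {\em gates}. They are $w_1,\ldots,w_r$,
with $w_a$ at site $a$, and $g_0,\ldots,g_J$, all at site $1$.

\smallskip
{\em Ladders.} Let $\nu$ be a probability vector on the sites. Let
$c,b\succeq0$ be nonzero polynomials without constant term such that
\begin{equation}\label{eqn:ladder}
\begin{gathered}
c(1)+b(1)=1,\qquad b[k]=0\ \text{ for }k<\deg c,\\
(\nu M_0^k)_1\ge c(1)\ \text{ for }1\le k\le\deg c .
\end{gathered}
\end{equation}
The {\em ladder} $(\nu,c,b)$ has a node $(k,a)$ at site $a$ for each $a$
and each $0\le k<\deg b$. From $(k-1,a)$ the walker draws a site $a'$
according to row $a$ of $M_0$. If $a'=1$ it may be {\em captured}, which
sends it to one of the gates $g_j$, as specified below. If not captured it
may be {\em released}, which sends it to $w_{a'}$. Otherwise it moves to
$(k,a')$.

The conditional probabilities of capture and release depend only on $k$.
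We choose them successively so that a walker entering level $0$ with
distribution $\nu$ is captured at step $k$ with probability $c[k]$ and
released at step $k$ with probability $b[k]$. This can be done. For
$k\le\deg c$ nothing is released before step $k$, so the walker is still
on the ladder and draws site $1$ at step $k$ with probability at least
$(\nu M_0^k)_1-\sum_{i<k}c[i]\ge c[k]$. After the capture at step $k$, the
probability of being on the ladder is
$1-\sum_{i\le k}c[i]-\sum_{i<k}b[i]\ge b[k]$. Equality holds at $k=\deg
b$, where release is then certain.

\smallskip
{\em The gates $g_j$.} Each $g_j$ is the node $(0,1)$ of its own ladder,
with
\[
\nu=e_1,\qquad c=R_j+\frac{\varepsilon_{j-1}}{\varepsilon_j}\,s,\qquad
b=\frac{Y_j}{\varepsilon_j\,s^{N+1+J-j}}\,.
\]
A walker captured at step $k$ goes to $g_j$ or to $g_{j-1}$, in proportion
to the contributions of the first and second terms to $c[k]$. The first
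two conditions in \eqref{eqn:ladder} follow from Lemma~\ref{lem:poly},
since $\deg c\le N$ and $s^N$ divides $b$. For $j\ge1$ the third follows
from \eqref{eqn:kappa} and $c(1)\le\kappa$. For $j=0$ it holds because
$c=\rho s$ and $(M_0)_{11}=\rho$.

\smallskip
{\em The gates $w_a$.} There is one more ladder, with $\nu=\pi$,
$c=\varepsilon_Js$ and $b=Q/s^N$. Its captured walkers go to $g_J$.
Conditions \eqref{eqn:ladder} hold by Lemma~\ref{lem:poly} and
\eqref{eqn:kappa}. For each $a$ we also create nodes $[a,k,a']$ at site
$a'$, for all $a'$ and $0\le k<N$, and we let $w_a:=[a,0,a]$. From
$[a,k-1,a']$ the walker goes to $[a,k,a'']$ with probability
$(S^a_k)_{a'a''}$. Here $[a,N,a'']$ stands for the node $(0,a'')$ of the
last ladder. By Lemma~\ref{lem:merge}, a walker starting from any $w_a$
enters that ladder at time $N$ with distribution $\pi$.

\smallskip
{\em The lift property.} There are at most $r^2N+(J+2)rC_2N=O(\delta)$
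nodes. From any node at site $a$, the site of the next node is distributed
as row $a$ of an admissible matrix. Hence $M(v\circ\phi)=(M_0v)\circ\phi$
for $v\in\Y$, and $\Gamma:=\delta(M-I)$ satisfies \eqref{eqn:lift}.

\smallskip
{\em The spectrum.} Every cycle passes through a gate, so the submatrix of
$M$ on the other nodes is nilpotent. Taking a Schur complement gives
$\det(I-sM)=\det(I-T(s))$. Here $T$ is indexed by the gates, and the
coefficient of $s^k$ in an entry is the probability that, from the one
gate, the next visit to a gate is to the other and occurs at time $k$.

The rows of $T$ belonging to $w_1,\ldots,w_r$ coincide. Thus $T=UT'$,
where $T'$ keeps one copy of this row and the 0--1 matrix $U$ repeats it.
Since $\det(I-UT')=\det(I-T'U)$, we may merge $w_1,\ldots,w_r$ into one
gate $w$ by adding their columns. The entries that remain are
\[
\begin{array}{lll}
w\to w:\ Q,& w\to g_J:\ \varepsilon_Js^{N+1},&\\[4pt]
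g_j\to g_j:\ R_j,\quad& g_j\to g_{j-1}:\ \dfrac{\varepsilon_{j-1}}{\varepsilon_j}\,s,\quad&
g_j\to w:\ \dfrac{Y_j}{\varepsilon_js^{N+1+J-j}}\,.
\end{array}
\]
The block on $g_0,\ldots,g_J$ is triangular, and the product of the
entries along $w\to g_J\to\cdots\to g_j\to w$ is $Y_j$. A second Schur
complement and Lemma~\ref{lem:poly}(iv) yield
\[
\det(I-sM)=\prod_{j=0}^J(1-R_j)\cdot
\Bigg(1-Q-\sum_{j=0}^J\frac{Y_j}{\prod_{i\ge j}(1-R_i)}\Bigg)=1-s .
\]
So $1$ is a simple eigenvalue of $M$ and all the others are $0$.

Finally, restrict $M$ to a closed communicating class. This keeps
\eqref{eqn:lift} and adds no eigenvalue. The class contains a ladder node,
and a ladder node has successors at every site, so $\phi$ remains onto.
The resulting $\Gamma$ is $\delta$-optimal.
\end{proof}

\section{Main result}\label{sec:main}
To use Theorem~\ref{thm:lift} we need a solution whose outputs span,
together with $\one$, a free subspace. We find one by an extremal choice.
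The {\em hull} of an equilibrium is the affine hull of its points
$(y_i,z_i)$ in $\Real^{2q}$.

\begin{lemma}\label{lem:hull}
Consider either the class of all nondegenerate equilibria or the class of
all regular equilibria of a system. If the class is nonempty, it has a
member with complete coupling matrix whose hull contains the hull of every
member.
\end{lemma}

\begin{proof}
Take a member whose hull has the largest dimension. By the implicit
function theorem there are members arbitrarily close to it with all
weights positive. A small displacement of finitely many points does not
lower the dimension of their affine hull, so we may assume that the chosen
member is complete. Placing it beside any other member, with a block
diagonal coupling matrix, gives a member again. By maximality this does
not enlarge the hull.
\end{proof}

The next theorem attains both objectives.

\begin{theorem}\label{thm:main}
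Consider array \eqref{eqn:array}.
\begin{enumerate}
\item[(a)] Under (A1) there is $C$ such that for every $\delta\ge C$ some
$\delta$-optimal network with at most $C\delta$ nodes has an equilibrium
with unequal outputs. In particular (S) holds.
\item[(b)] Under (A2) there is $C'$ such that the array synchronizes for
every connected $\Gamma\in\Real^{p\times p}$ with $\gap(\Gamma)>C'(p-1)$.
\end{enumerate}
Under both assumptions, $p/C\le\delta^*(p)\le C'p$ for all $p\ge C^2$.
\end{theorem}

\begin{proof}
(a) Let $(\mathbf x,\Gamma_0)$ be the nondegenerate equilibrium given by
Lemma~\ref{lem:hull}, and let $\A$ be its hull. By (A1), $\A$ contains
points with different $y$. So the outputs $y_1,\ldots,y_r$ are not all
equal. Let $\Y$ be spanned by $\one$ and the $q$ output coordinates,
viewed as vectors indexed by the sites.

We claim that $\Y$ is free. Otherwise \eqref{eqn:notfree} holds with
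$v_a=\ell y_a+c$ for a complex row $\ell$ and a complex number $c$. Since
$(\Gamma_0v)_a=\ell z_a$, we get
\begin{equation}\label{eqn:affine}
\ell z=\lambda(\ell y+c)\qquad\text{for all }(y,z)\in\A .
\end{equation}
For $\theta$ near $1$ the implicit function theorem gives a nondegenerate
equilibrium $(\mathbf x^\theta,\theta\Gamma_0)$ near $(\mathbf
x,\Gamma_0)$. Its points lie in $\A$. By \eqref{eqn:affine} the vector
with entries $v^\theta_a=\ell y^\theta_a+c$ satisfies
$\theta\Gamma_0v^\theta=\lambda v^\theta$, and it is nonzero by
continuity. Then $\lambda/\theta$ is an eigenvalue of $\Gamma_0$ for every
$\theta$ near $1$, which is impossible. Hence $\Y$ is free, and
Theorem~\ref{thm:lift} carries the equilibrium to the required networks.

(b) Change coordinates by $P^{1/2}$ and then by an orthogonal matrix. We
may then assume $P=I$ and $BB^T={\rm diag}(d_1,\ldots,d_m,0,\ldots,0)$
with all $d_k>0$, possibly with a new $\alpha$. As in \cite{pogromsky01},
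split $x=(\xi,\zeta)$ into the $m$ coupled coordinates and the rest. Let
$L$ be the Lipschitz constant of $f$. Along a solution put
\[
X(t):=\sum_{k=1}^m\diam(\xi^k(t)),\qquad
Z(t):=\max_{i,j}|\zeta_i(t)-\zeta_j(t)| ,
\]
where $\xi^k\in\Real^p$ lists the $k$th coordinates of the $p$ systems.
Adding and subtracting $f(\xi_i,\zeta_j)$ and using (A2), we obtain
\[
\tfrac12\tfrac d{dt}|\zeta_i-\zeta_j|^2\le-\alpha|\zeta_i-\zeta_j|^2+LX|\zeta_i-\zeta_j| .
\]
Also $\dot\xi^k=d_k\Gamma\xi^k+f^k$, where $f^k$ lists the $k$th
coordinates of the $f(x_i)$ and $\diam(f^k)\le L(X+Z)$. With
$\sigma(t):=\sum_k\tau(d_kt)$ it follows that
\begin{align*}
Z(t)&\le e^{-\alpha t}Z(0)+L\int_0^te^{-\alpha(t-t')}X(t')\,dt',\\
X(t)&\le\sigma(t)X(0)+L\int_0^t\sigma(t-t')\,(X+Z)(t')\,dt' .
\end{align*}
Let $C'=4L(1+L/\alpha)\sum_kd_k^{-1}$. If $\gap(\Gamma)>C'(p-1)$, then
\eqref{eqn:mix} gives $L(1+L/\alpha)\int_0^\infty\sigma<1$. Integrating
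the two inequalities over a finite interval and substituting the first
into the second shows that $X$ and $Z$ are integrable on $[0,\infty)$.
Both kernels are bounded and tend to zero. By dominated convergence the
right sides tend to zero, and so do $X$ and $Z$.
\end{proof}

Scaling the gain is the same as scaling $\Gamma$. So, under (A1) and (A2)
and for large $p$, the factor by which $B^TP$ must be multiplied to
synchronize all networks with at most $p$ nodes and gap at least $\delta$
is of order $p/\delta$. For linear systems the factor $1/\delta$ is enough.

For example, the Lorenz system at its usual parameters has three
nondegenerate equilibria. It therefore has property (S) under every $C^1$
static law that is driven by relative states and vanishes at $z=0$. Chua's
double-scroll circuit, actuated through the voltage across its nonlinear
resistor, satisfies both assumptions. It is piecewise linear with three
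nondegenerate equilibria, and its two unactuated states form a Hurwitz
linear subsystem, so (A2) holds with a block diagonal $P$. Its threshold
is of exact order $p$.

\section{Weak nonlinearities}\label{sec:weak}
Multiple equilibria of the isolated system are not needed for (S). In this
section $h(x)=x$. We will use the following observation three times. Let
$\xi,\zeta\in\Real^3$ satisfy
\begin{equation}\label{eqn:three}
\xi_1<\xi_2<\xi_3,\qquad \zeta_1>0>\zeta_3,\qquad \zeta\notin\spn\{\one,\xi\}.
\end{equation}
Each row of $\Gamma_0\xi=\zeta$ is one equation in two weights and has a
positive solution. For such a $\Gamma_0$ the space $\spn\{\one,\xi\}$ is
free, so Theorem~\ref{thm:lift} applies.

We first show that the size-independence in \cite{tuna08} has no margin of
robustness.

\begin{theorem}\label{thm:fragile}
Let $A$ be non-Hurwitz, let $B$ and $K$ be arbitrary, and let $\eta>0$.
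There is a smooth $\psi:\Real^n\to\Real^n$ with Lipschitz constant at most
$\eta$ such that $F(x,z)=Ax+\psi(x)+BKz$ has property (S). If $K=B^TP$
with $P>0$ solving \eqref{eqn:riccati}, and $\eta\le1/(4|P|)$, then
$\delta^*(p)$ is of exact order $p$.
\end{theorem}

\begin{proof}
Let $Av=\mu v$ with $v\ne0$ and $\re\mu\ge0$, and put $\bar
x(t)=\re(e^{\mu t}v)$. If $\mu$ is real, take $v$ real and choose a linear
$\omega:\Real^n\to\Real$ with $\omega(v)=1$. Otherwise the real and
imaginary parts of $v$ are independent, and we choose a real-linear
$\omega:\Real^n\to\Complex$ with $\omega(\re(uv))=u$ for all
$u\in\Complex$. In both cases $\omega(\bar x(t))=e^{\mu t}$, so $\bar
x(t)\not\to0$.

Let $\xi=(-1,0,\xi_3)$. We choose $\xi_3>0$ and a smooth
$\Theta:\Complex\to\Real$, with $\Theta(u)$ and $|u|\,|\nabla\Theta(u)|$
bounded, such that
\[
\Theta(-e^{\mu t})=1,\qquad\Theta(\xi_3e^{\mu t})=3\qquad\text{for all }t\ge0 .
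\]
If $\re\mu=0$, take $\xi_3=2$ and a suitable function of $|u|$. If
$\re\mu>0$, take $\xi_3=1$ and
$\Theta(u)=2+\cos\big(\arg u-\frac{{\rm Im}\,\mu}{\re\mu}\ln|u|\big)$ for
$|u|\ge1$, extended smoothly to the unit disc. Define
\[
\psi(x):=\epsilon\,\Theta(\omega(x))\,BK\re(\omega(x)v).
\]
Its Lipschitz constant is at most $\eta$ for small $\epsilon>0$.

The vector $\zeta=\epsilon(1,0,-3\xi_3)$ satisfies \eqref{eqn:three}. On
the corresponding $\Gamma_0$ put $x_a(t)=\xi_a\bar x(t)$. Then
$z_a=\zeta_a\bar x$ and $\psi(x_a)+BKz_a=0$, so this is a solution. Its
coordinates lie in $\spn\{\one,\xi\}$ and it does not synchronize.
Theorem~\ref{thm:lift} gives (S). Under the additional hypotheses (A2)
holds with $\alpha=1/4$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

For unstable scalar systems there is a complete dichotomy. Moreover, the
failure need not be confined to exceptional initial conditions.

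\begin{theorem}\label{thm:scalar}
Let $F(x,z)=f(x)+z$ with $f:\Real\to\Real$ globally Lipschitz, and suppose
that $f(a)<0<f(b)$ for some $a<b$. If $f$ is affine, $\delta^*(p)$ is
bounded. Otherwise (S) holds and $\delta^*(p)$ is of exact order $p$. If
also $f(a')>0>f(b')$ for some $a'<a$ and $b'>b$, the networks in (S) can be
chosen so that synchronization fails from a nonempty open set of initial
conditions.
\end{theorem}

\begin{proof}
If $f$ is affine with slope $k$, the array synchronizes whenever
$\gap(\Gamma)>k$. Let $f$ be non-affine. We claim that it is non-affine on
some interval $[\xi_1,\xi_3]$ with $f(\xi_1)<0<f(\xi_3)$. If $[a,b]$ is
not such an interval, consider the largest interval containing it on which
$f$ is affine. It has a finite endpoint, and moving $a$ or $b$ slightly
past that endpoint proves the claim. We can now pick $\xi_2$ so that
$\zeta_k=-f(\xi_k)$ satisfies \eqref{eqn:three}. Then $\xi$ is an
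equilibrium on $\Gamma_0$, and Theorem~\ref{thm:lift} gives (S). Assumption
(A2) holds with $B=P=1$, which gives the upper bound.

For the last statement use instead $\xi=(-1,0,1)$ and
$\zeta=\epsilon(1,0,-2)$, where $0<2\epsilon(b'-a')<\min\{-f(a),f(b)\}$.
By \eqref{eqn:lift} with $v=\xi$, a node at site $1$ or $3$ gives total
weight at most $2\epsilon$ to nodes at other sites. Consider the box in
which $x_i$ lies in $[a',a]$, $[a',b']$ or $[b,b']$ according as $\phi(i)$
is $1$, $2$ or $3$. On each face the vector field points strictly inward.
The box is thus forward invariant, and no solution in it synchronizes.
\end{proof}

In higher dimensions, an analytic system with an unstable equilibrium can
escape (S) under full-state coupling only by having an exactly linear
unstable mode.

\begin{theorem}\label{thm:analytic}
Let $F(x,z)=f(x)+z$ with $f$ real analytic on $\Real^n$. Suppose that
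$f(0)=0$ and that $A=Df(0)$ is invertible and has an eigenvalue with
positive real part. If (S) fails, there are a subspace $V$ with
$f(V)\subset V$, a complex row $\ell$ not vanishing identically on $V$, and
$\mu$ with $\re\mu>0$, such that $\ell f(x)=\mu\,\ell x$ for all $x\in V$.
\end{theorem}

\begin{proof}
We first find a regular equilibrium with unequal states. Split
$\Real^n=E\oplus E'$ into $A$-invariant subspaces, with $E$ belonging to
the eigenvalues of positive real part and $E'$ to the others. For small
$t>0$ the map $I-tA$ is a strict contraction of $E$ in some norm.
Approximating the unit ball, we get a polytope in $E$ that is mapped into
its own interior. Its vertices $\xi_1,\ldots,\xi_r$ satisfy
$(I-tA)\xi_a=\sum_b\theta_{ab}\xi_b$ for a stochastic matrix
$[\theta_{ab}]$ with positive entries. They therefore form an equilibrium
of the linearized array with coupling matrix
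$\Gamma_1=([\theta_{ab}]-I)/t$.

This equilibrium is regular. Varying the weights produces all of $E^r$.
Varying the states produces all of $(E')^r$, because an eigenvalue of $A$
on $E'$ and an eigenvalue of $\Gamma_1$ never sum to zero. The map
$f(\epsilon x)/\epsilon$ is smooth in $(\epsilon,x)$ and equals $Ax$ at
$\epsilon=0$. So the equilibrium persists for small $\epsilon>0$, with
adjusted weights. Multiplying its states by $\epsilon$ gives the desired
regular equilibrium for $f$.

Let $(\mathbf x,\Gamma_0)$ be the regular equilibrium of
Lemma~\ref{lem:hull}, with hull $\A$. Its states $x_a$ are not all equal.
A single system at the origin is a regular equilibrium, so $(0,0)\in\A$.
Hence the affine hull $V$ of the $x_a$ is a subspace, and $\A\subset
V\times V$. Since (S) fails, Theorem~\ref{thm:lift} shows that the space
spanned by $\one$ and the coordinates of $\mathbf x$ is not free. Thus
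\eqref{eqn:affine} holds with $\re\lambda<0$. From $(0,0)\in\A$ we get
$c=0$, so $\ell x_a\ne0$ for some $a$.

Let $\bar x=\sum_a\theta_ax_a$ be a convex combination with positive
coefficients. Add one node that gives weights $k\theta_a$ to the nodes $a$
and receives weight from none. For large $k$ its equation $f(x)+k(\bar
x-x)=0$ has a solution $x^k$, with $x^k\to\bar x$ and $Df(x^k)-kI$
invertible. The enlarged equilibrium is regular, so $(x^k,-f(x^k))\in\A$.
In the limit $(\bar x,-f(\bar x))\in\A$. Consequently $f(\bar x)\in V$ and
$\ell f(\bar x)=-\lambda\,\ell\bar x$. These identities hold on a nonempty
open subset of $V$, hence on all of $V$ by analyticity. Take
$\mu=-\lambda$.
\end{proof}

\section{Conclusion}
On directed networks, one nondegenerate equilibrium with unequal outputs
rules out any global synchronization criterion that asks only for a large
gap, even if all nonzero eigenvalues are required to be equal. For systems
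that also satisfy (A2), the criterion is restored by dividing the gap by
the number of systems, and no smaller order of correction will do. The
constants depend on the closed-loop system. Our lower bounds do not cover
adaptive laws whose gains make all equilibria degenerate. They also leave
open the case of partially coupled oscillators whose arrays have only
synchronous equilibria.

\appendix
\section{Proof of a fact}
Up to the constant, the following is a consequence of
\cite[Theorem~1.2]{jerison13}. We give a short proof along similar lines.

\begin{fact}
Every connected $\Gamma\in\Real^{p\times p}$ with $p\ge2$ satisfies
\eqref{eqn:mix}.
\end{fact}

\begin{proof}
The matrix $e^{\Gamma t}$ is stochastic, so $\tau\le1$. Also $\tau$ is
submultiplicative. Let $m=p-1$ and $t_1=\ln5/\gap(\Gamma)$. The map $D$
induced by $e^{\Gamma t_1}$ on $\Complex^p/\spn\{\one\}$ has eigenvalues
$\mu_1,\ldots,\mu_m$ of modulus at most $1/5$. Newton's interpolation
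formula and the Cayley--Hamilton theorem give
\[
D^{2m}=\sum_{k=0}^{m-1}c_k\prod_{j=1}^k(D-\mu_jI),
\]
where $c_k$ is the sum of all $\binom{2m}k$ monomials of degree $2m-k$ in
$\mu_1,\ldots,\mu_{k+1}$. Therefore
\[
\tau(2mt_1)\le\sum_{k=0}^{m-1}\binom{2m}k5^{-(2m-k)}\Big(\frac65\Big)^k
\le\frac{2^{2m-1}\,6^{m-1}}{25^m}\le\frac1{12}\,.
\]
Hence $\tau(t)\to0$ and
$\int_0^\infty\tau\le\frac{12}{11}\cdot2mt_1\le4m/\gap(\Gamma)$.
\end{proof}

\end{document}
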